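# Two Ellipsoids from One SVM Run: Tight Bounds on the Number of Virtual Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The 2eSVM of Czarnecki and Tabor approximates the Maxi-Min Margin Machine by one run of a standard SVM on preprocessed data. We determine how far one hard margin run can go on linearly separable data. The preprocessing sees only the class means and covariances, but it may use any locally Lipschitz feature map and add $m$ virtual samples.

For every choice of distinct means and positive definite covariances in dimension $d\ge3$, the smallest worst-case relative loss of margin lies between $c\Delta^2 2^{-24m/d}$ and $C\Delta^2 2^{-cm/d}$. Here $c,C$ are absolute constants, and $\Delta$ is an explicit number which vanishes exactly when the covariances are proportional. Thus a loss $\varepsilon\le c\Delta^2$ costs $\Theta(d\log(\Delta^2/\varepsilon))$ virtual samples, and affine feature maps attain this order.

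We also show that the exact worst-case guarantee of 2eSVM is $2\sqrt2-2$ of the optimal margin. Over all means and covariances, affine preprocessing with at most $d-2$ virtual samples cannot improve this constant.

**Keywords:** Support Vector Machines, Maxi-Min Margin Machine, virtual samples, data preprocessing, lower bounds

## 1. Introduction

The Support Vector Machine (SVM) [1] surrounds both classes with margins of the same shape. The Maxi-Min Margin Machine (M⁴) [2] gives each class the ellipsoid of its own covariance, $S_+$ or $S_-$, at the price of a conic solver. Czarnecki and Tabor [3] proposed to keep the standard solver instead. Their 2eSVM transforms the data by $(S_++S_-)^{-1/2}$, runs an SVM as a Black Box and moves the threshold. They proved that the ellipsoid of $S_++S_-$ approximates the algebraic sum of the two ellipsoids within the factor $\sqrt2$, and that this inclusion is sharp. It follows that 2eSVM keeps at least $1/\sqrt2$ of the M⁴ margin.

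Their example concerns one particular ellipsoid, and leaves open what other preprocessing could achieve. The user of an SVM library can change the features, and can also append artificial training points. We therefore consider all methods of the following form:

1. using only the class means and covariances, choose a feature map and $m$ labelled points of the feature space, called *virtual samples*,
2. train one hard margin SVM on the mapped data together with these points,
3. move the threshold to its best position.

The *loss* of a method is the fraction of the M⁴ margin which it gives up, in the worst case over linearly separable datasets with the given means and positive definite covariances. Let $\Delta\in[0,1)$ be the number defined in (3.2), which measures how far the two ellipsoids are from acting as one. We prove that:

- in dimension $d\ge3$, every method with a locally Lipschitz feature map has loss at least $c\Delta^2 2^{-24m/d}$ (Theorem 1),
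- 2eSVM always keeps $2\sqrt2-2\approx0.828$ of the margin, and in the worst case over means and covariances no affine method with $m\le d-2$ keeps more (Theorem 2),
- some affine method has loss at most $C\Delta^2 2^{-cm/d}$ (Theorem 3).

The first and third bounds hold for each pair of covariances separately. The lower bound covers polynomial and Gaussian kernels in any Mahalanobis metric chosen from the means and covariances. Its hard datasets have small margin. It does not cover methods which know the margin in advance, call the solver repeatedly, or build the feature map from the whole sample, as the kernelized 2eSVM does.

The closest earlier result is due to Ben-Tal and Nemirovski [4]. They showed that $\Theta(d\log(1/\varepsilon))$ linear inequalities, with additional variables, are necessary and sufficient to approximate the second order cone. Our construction is built on theirs, and adds the encoding by virtual samples and the factor $\Delta^2$. Their lower bound does not apply here, because a single ellipsoid is already expensive for a linear program, while an SVM handles it for free. Our counting of active sets goes back to the counting of faces in [4, 5], and the piecewise structure of parametric quadratic programs is standard [6]. Obstructions to conic representations such as [7] concern exact descriptions.

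Virtual samples are a classical way of passing prior knowledge to a learner [8]. Rajput et al. [9] ask how many added points force *every* separator to have a large Euclidean margin. They show that $d+1$ points suffice when the optimal hyperplane is known, which illustrates why the information available to the preprocessing has to be limited. For nonlinear classifiers we measure the margin in the input space, as in [10].

Section 2 explains the geometry informally. Section 3 contains the lower bounds, Section 4 the construction and Section 5 the estimate of its size. We close with open questions.

## 2. Geometrical intuition

Both SVM and M⁴ look for the shortest normal vector $w$ which separates the data with a fixed gap. SVM measures length by a Euclidean norm. M⁴ measures it by a sum $h=h_++h_-$ of two Euclidean norms.

Virtual samples change the notion of length. The cost of $w$ becomes the value of a quadratic program with $m$ inequalities, so it is quadratic on each of at most $2^m$ convex regions. The unit ball is then glued from pieces of ellipsoids. A Lipschitz kernel adds little to this. When the classes almost touch, the feature map acts near the contact point through its derivative, and the rest of the data can be placed at $2d+2$ points.

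It remains to count the pieces. Take two vectors which agree in both $h_+$ and $h_-$, and parametrize the chord between them by $s\in[-1,1]$. Along the chord $h^2$ is a concave function of $s^2$, whereas the even part of a quadratic polynomial is affine in $s^2$. If the concavity is strong enough, the two vectors cannot lie in one piece. We find a surface of dimension at least $d/2-1$ on which this happens for all pairs of points that are not very close. The number of pieces is therefore exponential in $d\log(1/\varepsilon)$.

## 3. Theory

Let $E=\mathbb R^d$, with Euclidean norm $|\cdot|$. The letters $c,C$ denote positive absolute constants, which may change between formulas.

A *dataset* is a pair $X=(X_+,X_-)$ of finite lists in $E$, with repetitions allowed, whose convex hulls are disjoint. Its *moments* $M=(\mu_+,\mu_-,S_+,S_-)$ are the class means and covariances, normalized by the class sizes. We always assume that $\mu_+\ne\mu_-$ and that $S_\pm$ are positive definite. Put
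$$B_\pm=S_\pm^{1/2}B(0,1),\qquad h_\pm(w)=\sqrt{w^TS_\pm w},\qquad h=h_++h_-,$$
where $B(0,1)$ is the open unit ball.

**Geometrical formulation: two ellipsoids margin.** The margin $r_X(g)$ of a function $g:E\to\mathbb R$ is the supremum of those $r>0$ for which some threshold $\bar b$ satisfies
$$g>\bar b\ \text{ on } X_++rB_+\qquad\text{and}\qquad g<\bar b\ \text{ on }X_-+rB_-.$$
It is zero if there is no such $r$. The M⁴ margin $r_X^*$ is the largest margin of a linear function.

Write
$$\operatorname{gap}_X(w)=\min_{x\in X_+}\langle w,x\rangle-\max_{x\in X_-}\langle w,x\rangle,\qquad \mathcal C_X=\{w:\operatorname{gap}_X(w)\ge2\}.$$
The set $\mathcal C_X$ is closed and convex. If the gap is positive, the margin of $\langle w,\cdot\rangle$ equals $\operatorname{gap}_X(w)/h(w)$. Hence $r_X^*=2/\min_{\mathcal C_X}h$.

**Optimization formulation: Black Box scheme.** A *scheme* consists of a locally Lipschitz map $\phi$ from $E$ to a real Hilbert space $H$ and finite sets $V_\pm\subset H$. Its *size* is $|V_+|+|V_-|$. Given $X$, it solves
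$$\text{minimize }\|W\|^2\quad\text{subject to}\quad \pm(\langle W,v\rangle+b)\ge1\ \text{ for } v\in\phi(X_\pm)\cup V_\pm, \tag{3.1}$$
and returns $g=\langle W,\phi(\cdot)\rangle$.

A scheme *guarantees* $\rho\in(0,1]$ at $M$ if, for every dataset with moments $M$, problem (3.1) is feasible and $r_X(g)\ge\rho r_X^*$. Let $\operatorname{loss}(m,M)$ be the infimum of $1-\rho$ over such guarantees by schemes of size at most $m$. The scheme may depend on $M$ in any way. Let $\operatorname{loss}_{\rm aff}(m,M)$ be the same infimum for affine $\phi$.

Let $t_0$ and $t_1$ be the minimum and the maximum of $h_+(w)/h(w)$ over $w\neq0$. We define
$$\omega=t_1(1-t_0),\qquad \chi=\frac{t_1-t_0}{\omega},\qquad \Delta=\omega\chi^2=\frac{(t_1-t_0)^2}{t_1(1-t_0)}. \tag{3.2}$$
Since $t_1-t_0=\omega-t_0(1-t_1)$, both $\chi$ and $\Delta$ lie in $[0,1)$. They vanish exactly when $S_+$ and $S_-$ are proportional. In that case 2eSVM has no loss.

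**Remark 1.** The losses and $\Delta$ are invariant under affine changes of coordinates and under exchanging the classes. Let $\Delta>0$ and diagonalize $S_\pm$ simultaneously. The extreme ratios of their diagonal entries are $t_0^2/(1-t_0)^2$ and $t_1^2/(1-t_1)^2$. After rescaling each coordinate we therefore have
$$h_+^2=t_1^2\alpha+t_0^2\beta,\qquad h_-^2=(1-t_1)^2\alpha+(1-t_0)^2\beta, \tag{3.3}$$
where $\alpha(w)=\sum a_iw_i^2$ and $\beta(w)=\sum(1-a_i)w_i^2$. The numbers $a_i$ lie in $[0,1]$ and include both $0$ and $1$. Exchanging the classes replaces $a_i$ by $1-a_i$. In these coordinates
$$|w|\le h(w)\le\sqrt2\,|w|.$$
The first inequality follows from concavity of the square root, and the second from $h_+^2+h_-^2\le|w|^2$.

We first reduce an arbitrary scheme to a homogeneous quadratic program. We use Rademacher's theorem in the following form: a locally Lipschitz map from $\mathbb R^d$ to a Hilbert space is Fréchet differentiable almost everywhere [11, Chapter 6].

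**Proposition 1.** *Let $S_\pm$ be diagonal and $\mu_\pm=\pm\mu$. Fix $\gamma>0$ and an open orthant, and assume that the set $\Omega$ of points of this orthant with $\langle w,\mu\rangle>\gamma|w|$ is nonempty. Suppose that a scheme of size at most $m$ guarantees $\rho>0$ at $M$.*

*Then there are a linear map $L:E\to H$ and at most $m+2d+2$ vectors $u_j\in H$ such that*
$$Q(w)=\min\{\|W\|^2: L^*W=w,\ \langle W,u_j\rangle\ge0\text{ for all }j\} \tag{3.4}$$
*is finite and positive on $\Omega$ and has the following property. Let $w(s)=p+sv$ lie in $\Omega$ for $s$ in an open interval $I$. Put $q(s)=Q(w(s))$ and $f(s)=h(w(s))$. If $q$ is differentiable, then*
$$\rho\left(1+(s'-s)\frac{q'(s)}{2q(s)}\right)\le\frac{f(s')}{f(s)}\qquad\text{for } s,s'\in I. \tag{3.5}$$

*If $\phi$ is affine, then for every $\Omega$ one can take as $L$ its linear part, and as $u_j$ only the vectors $\pm(v-\phi(0))$ with $v\in V_\pm$.*

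*Proof.* By changing signs of coordinates we may assume that the orthant is the positive one. Put
$$\sigma(z)=\sup_{w\in\Omega}\frac{\langle z,w\rangle}{h(w)},\qquad Z=\{z:\sigma(z)>0\},$$
and fix $z_0\in\Omega$. The function $\sigma$ is continuous. The set $Z$ is a union of open half-spaces containing $z_0$, so it is open and connected.

*Step 1: datasets with moments $M$.* For an integer $K>d$ take the list consisting of $\sqrt K e_1,\dots,\sqrt Ke_d$ and $K-d$ zeros. Its mean is $K^{-1/2}\mathbf 1$ and its covariance is $I-\mathbf 1\mathbf 1^T/K$. The inverse square root of this matrix has nonnegative entries. Centering and whitening thus give a list of points $\xi$ with mean zero, covariance $I$, and all coordinates at least $-(K-d)^{-1/2}$.

Let $Y_\pm$ be the list of points $\pm(\mu+S_\pm^{1/2}\xi)$. It has $d+1$ distinct points, mean $\mu_\pm$ and covariance $S_\pm$. Fix $K$ so large that $\pm\langle w,y\rangle\ge\gamma|w|/2$ for $y\in Y_\pm$ and $w\in\Omega$.

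Let $U=B(0,\gamma/4)$. For $x\in U$ and a large integer $N$ put $l=NK$ and
$$\mu'=\mu_\pm-\frac{x-\mu_\pm}{l},\qquad S'=\frac{l+1}{l}\left(S_\pm-\frac{(x-\mu_\pm)(x-\mu_\pm)^T}{l}\right).$$
Let $Y^N_\pm(x)$ be the image of $Y_\pm$ under $y\mapsto\mu'+S'^{1/2}S_\pm^{-1/2}(y-\mu_\pm)$. The point $x$ together with $N$ copies of $Y_\pm^N(x)$ has mean $\mu_\pm$ and covariance $S_\pm$. For $x_+,x_-\in U$ denote the resulting pair of lists by $X^N(x_+,x_-)$.

The list $Y_\pm^N(x)$ is continuous in $x$ and tends to $Y_\pm$ as $N\to\infty$, uniformly on $U$. Hence, for all large $N$, every $w\in\Omega$ has gap $\langle w,x_+-x_-\rangle$ on $X^N(x_+,x_-)$. If $x_+-x_-\in Z$, this pair is a dataset with moments $M$, and its M⁴ margin is at least $\sigma(x_+-x_-)$.

*Step 2: a contact point.* Choose $s>0$ with $sz_0\in U$, and append $Y_\pm$ to the classes of $X^N(sz_0,0)$. The result is again a dataset with moments $M$, so (3.1) has a feasible point $(W_0,b_0)$ for it. The function $g_0=\langle W_0,\phi(\cdot)\rangle+b_0$ satisfies $g_0(0)\le-1$, $g_0(sz_0)\ge1$, and $\pm g_0\ge1$ on $Y_\pm$.

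By the theorems of Rademacher and Fubini, $\phi$ is differentiable at almost every point of some arbitrarily close translate of the segment $[0,sz_0]$. Along this translate the Lipschitz function $g_0$ passes from below $-1/2$ to above $1/2$. So there is $x_0\in U$ at which $\phi$ has a derivative $L$, and
$$|g_0(x_0)|<1/2,\qquad \langle W_0,Lz_0\rangle>0.$$

For affine $\phi$ we can arrange that $x_0=0$. Indeed, the same construction with $X^N(0,-sz_0)$ gives a second affine function which increases along $z_0$ and is at least $1$ at the origin. We replace $(W_0,b_0)$ by the convex combination of the two feasible points for which $g_0(0)=0$.

Now fix $N$ so large that $\pm g_0>1/2$ on $Y_\pm^N(x_0)$. Let $u_j$ be the vectors
$$\pm(v-\phi(x_0)),\qquad v\in V_\pm\cup\phi(Y^N_\pm(x_0)).$$
There are at most $m+2d+2$ of them, and $\langle W_0,u_j\rangle>0$ for all $j$. Let
$$D=\{L^*W:\langle W,u_j\rangle\ge0\text{ for all }j\}.$$
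This is a polyhedral cone, so it is closed.

*Step 3: letting the classes touch.* Call $z\in Z$ *good* if $\langle z,w\rangle>0$ for some $w\in D$. For good $z$, let $W(z)$ be the unique vector of least norm such that
$$\langle W,Lz\rangle\ge2,\qquad\langle W,u_j\rangle\ge0\ \text{ for all } j. \tag{3.6}$$
Put $w_z=L^*W(z)$. By homogeneity $\langle z,w_z\rangle=2$. We claim that
$$\rho\,\sigma(z)\,h(w_z)\le2. \tag{3.7}$$

Run the scheme on $X^N(x_0+sz,x_0)$ for small $s>0$. Let $g_s$ be its output, and let $W_s$ be $s$ times the solution of (3.1). After eliminating $b$, we see that $W_s$ has least norm subject to $\langle W,v_+-v_-\rangle\ge2s$ for all pairs of a positive and a negative training point.

For the pair $\phi(x_0+sz),\phi(x_0)$ this constraint reads $\langle W,Lz+o(1)\rangle\ge2$. For every other pair, $v_+-v_-$ converges in norm to some $u_j$ or $u_i+u_j$, and every $u_j$ occurs as such a limit. Therefore, for each sufficiently small $\theta>0$, the vector $(1+\theta)W(z)+\theta^2W_0$ is feasible for all small $s$. It follows that $\limsup_{s\to0}\|W_s\|\le\|W(z)\|$. Every weak limit point of $W_s$ satisfies (3.6), so it equals $W(z)$. Hence $W_s\to W(z)$ in norm, and for each $x\in E$
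$$g_s(x_0+sx)-g_s(x_0)\longrightarrow\langle w_z,x\rangle.$$

Let $0<r<\rho\sigma(z)$ and $y_\pm\in B_\pm$. The guarantee gives
$$g_s(x_0+s(z+ry_+))>g_s(x_0+sry_-).$$
In the limit we get $2\ge r\langle w_z,y_--y_+\rangle$. Taking the supremum over $y_\pm$ and $r$ proves (3.7).

*Step 4: conclusion.* The set of good points is open and contains $z_0$. It is also closed in $Z$. Indeed, if good points $z_i$ tend to $z\in Z$, then the vectors $w_{z_i}$ are bounded by (3.7), and a limit point $w\in D$ satisfies $\langle z,w\rangle=2$. Since $Z$ is connected, all its points are good.

This implies $\Omega\subset D$, because a functional separating a point of $\Omega$ from $D$ would be a point of $Z$ which is not good. So the convex, positively 2-homogeneous function $Q$ is finite and positive on $\Omega$.

Let $w\in\Omega$ and let $2z$ be a subgradient of $Q$ at $w$. Homogeneity gives $\langle z,w\rangle=Q(w)>0$, so $z\in Z$. Moreover $2w/Q(w)$ minimizes $Q$ on the half-space $\langle z,\cdot\rangle\ge2$. By uniqueness of $W(z)$ we get $w_z=2w/Q(w)$, and (3.7) becomes
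$$\rho\,\frac{\langle z,w'\rangle}{Q(w)}\le\frac{h(w')}{h(w)}\qquad\text{for all } w'\in\Omega.$$
For $w=w(s)$ and $w'=w(s')$ we have $2\langle z,v\rangle=q'(s)$, which gives (3.5).

Finally, let $\phi$ be affine. The constraints coming from $y\in Y^N_\pm(0)$ read $\pm\langle L^*W,y\rangle\ge0$, and they hold whenever $L^*W\in\Omega$. Removing them does not change $Q$ on $\Omega$. ∎

The next lemma is the chord test from Section 2. It uses the coordinates (3.3) and the form
$$\psi(w)=3\alpha(w)-\beta(w)=\sum(4a_i-1)w_i^2.$$

**Lemma 1.** *Let $p\neq p'$ be unit vectors with positive coordinates and $\psi(p)=\psi(p')=0$. Put $\bar p=(p+p')/2$ and $v=(p'-p)/2$, and assume that $\psi(v)\ge|v|^2/3$. Let $f(s)=h(\bar p+sv)$. Suppose that a polynomial $q$ of degree at most two is positive on $(-1,1)$ and satisfies (3.5) there with $\rho=1-\varepsilon$, where $0<\varepsilon<1$. Then*
$$\varepsilon\ge c\,\Delta^2|v|^6.$$

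*Proof.* Positivity of the coordinates gives $|v|^2\le1/2$, $\alpha(\bar p)\ge1/8$ and $\beta(\bar p)\ge3/8$. We may assume that $\sqrt\varepsilon<|v|/2$, since otherwise the claim is immediate.

Both endpoints have $\alpha=1/4$ and $\beta=3/4$. Hence $\alpha(\bar p+sv)=\alpha(\bar p)+s^2\alpha(v)$, and the same holds for $\beta$. On $[-1,1]$ we thus have $1/\sqrt2\le f\le\sqrt2$ and
$$f''\le\frac{h_+(v)^2}{h_+(\bar p)}+\frac{h_-(v)^2}{h_-(\bar p)}\le\left(\sqrt8+\sqrt{8/3}\right)|v|^2\le5|v|^2.$$
Since $1/\rho\le1+2\varepsilon$, inequality (3.5) and Taylor's formula give
$$\tau\left(\frac{q'(s)}{2q(s)}-\frac{f'(s)}{f(s)}\right)\le4\tau^2|v|^2+4\varepsilon\qquad\text{for } |s|\le\tfrac12,\ |\tau|<\tfrac12.$$
The choice $\tau=\pm\sqrt\varepsilon/|v|$ shows that $|(\log(q/f^2))'|\le16\sqrt\varepsilon|v|$ for $|s|\le1/2$. Rescale $q$ so that $q(0)=f(0)^2$. On this interval $|\log(q/f^2)|\le8\sqrt\varepsilon|v|\le2$, and therefore
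$$|q-f^2|\le64\sqrt\varepsilon\,|v|. \tag{3.8}$$

Write $f(s)^2=G(s^2)$, where
$$G=A_++A_-+2\sqrt{A_+A_-},\qquad A_\pm(x)=h_\pm(\bar p)^2+x\,h_\pm(v)^2.$$
Then
$$-G''=\frac{(A_+'A_--A_+A_-')^2}{2(A_+A_-)^{3/2}}.$$
The expression $A_+'A_--A_+A_-'$ is constant. Evaluating it at $x=1$ with (3.3), we get
$$\left(t_1^2(1-t_0)^2-t_0^2(1-t_1)^2\right)\frac{\psi(v)}4\ \ge\ \frac{(t_1-t_0)\,\omega\,|v|^2}{12}.$$
Also $A_+A_-\le\omega^2$ on $[0,1]$. Hence $-G''\ge\Delta|v|^4/288$ there.

The even part of $q$ is affine in $s^2$. By (3.8), the function $G$ is within $64\sqrt\varepsilon|v|$ of an affine function on $[0,1/4]$. Consequently
$$\frac{\Delta|v|^4}{64\cdot288}\le2G(1/8)-G(0)-G(1/4)\le256\sqrt\varepsilon\,|v|,$$
which proves the lemma. ∎

We can now prove the main lower bound.

**Theorem 1.** *For $d\ge3$, all moments $M$ and all $m\ge0$,*
$$\operatorname{loss}(m,M)\ge c\,\Delta^2\,2^{-24m/d}.$$

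*Proof.* Assume $\Delta>0$ and use the coordinates (3.3). After exchanging the classes if necessary, the set $J=\{i:a_i\ge1/2\}$ has $k\ge\lceil d/2\rceil$ elements. Since $d\ge3$, we have $k-1\ge d/4$. After a translation and sign changes, $\mu_\pm=\pm\mu$, where $\mu\ne0$ has nonnegative coordinates. Put
$$n=m+2d+2,\qquad\delta=\tfrac14\,2^{-n/(k-1)}.$$

By comparison of volumes, a maximal $\delta$-separated subset of the positive part of the open unit ball of $\mathbb R^{k-1}$ has at least $(2\delta)^{-(k-1)}>2^n$ points. Lifting them to the sphere, we get more than $2^n$ unit vectors $x\in\mathbb R^J$ with positive coordinates and mutual distances at least $\delta$.

Some $a_i$ equals zero. Hence there is a vector $e$, zero on $J$ and positive outside $J$, with $\psi(e)=-1$ and $1\le|e|^2\le2$. To each $x$ we assign $y\in\mathbb R^J$ and $p\in E$ by
$$y_i=\frac{x_i}{\sqrt{4a_i-1}},\qquad p=\frac{e+y}{|e+y|}.$$
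Then $p$ is a unit vector with positive coordinates, $\psi(p)=0$, and $1\le|e+y|^2\le3$. For two such points and $v=(p'-p)/2$ we have
$$\psi(v)=\frac{|x-x'|^2}{4\,|e+y|\,|e+y'|}\ge\frac{|x-x'|^2}{12},\qquad |v|\le\frac{|y-y'|}2\le\frac{|x-x'|}2.$$
The second estimate holds because the projection onto the unit ball is 1-Lipschitz. Thus $\psi(v)\ge|v|^2/3$. Since $\psi(v)\le3|v|^2$, we also get $|v|\ge\delta/6$.

Consider a scheme of size at most $m$ which guarantees $1-\varepsilon$, where $0<\varepsilon<1$. Apply Proposition 1 to the positive orthant, with $\gamma$ so small that the convex set $\Omega$ contains all our points $p$. Let $W_p$ be the minimizer in (3.4) for $w=p$.

There are at most $2^n$ possible active sets $\{j:\langle W_p,u_j\rangle=0\}$, so two points $p\ne p'$ have the same one. A feasible vector is optimal in (3.4) exactly when it is the sum of an element of the range of $L$ and a nonnegative combination of its active $u_j$. Every convex combination of $W_p$ and $W_{p'}$ has this form. So it is optimal for the corresponding combination of $p$ and $p'$, and $Q$ is a polynomial of degree at most two on $[p,p']$.

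Lemma 1 gives $\varepsilon\ge c\Delta^2\delta^6$. Finally, $6n/(k-1)\le24m/d+64$. ∎

For affine schemes with few virtual samples the worst case can be found exactly.

**Theorem 2.** *Hard margin 2eSVM guarantees $2\sqrt2-2$ at every $M$. For $d\ge2$ and $0\le m\le d-2$,*
$$\sup_M\ \operatorname{loss}_{\rm aff}(m,M)=3-2\sqrt2.$$

*Proof.* The output $w$ of 2eSVM minimizes the Euclidean norm $h_0=(h_+^2+h_-^2)^{1/2}$ on $\mathcal C_X$, and the shift of [3] is the optimal threshold for $w$. We have $h_0\le h\le\sqrt2h_0$, which is the inclusion of [3] written for support functions.

Let $w^*$ minimize $h$ on $\mathcal C_X$. Optimality of $w$ gives $w^T(S_++S_-)(w^*-w)\ge0$. Equivalently, $h_0(w-w^*/2)\le h_0(w^*)/2$. Therefore
$$h(w)\le h(w^*/2)+\sqrt2\,h_0(w-w^*/2)\le\frac{1+\sqrt2}{2}\,h(w^*).$$
This proves the guarantee. Example 1 shows that it cannot be improved. ∎

**Example 1.** For $0<\eta<1$ let
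$$S_+=\operatorname{diag}(1,\eta^2,\dots,\eta^2),\qquad S_-=\operatorname{diag}(\eta^2,1,\dots,1),\qquad\mu_\pm=\pm e_1.$$
Take an affine scheme of size at most $d-2$ which guarantees $\rho>0$, and the function $Q$ from the last part of Proposition 1. It is finite on an open set, so $L$ is injective. With $R=L(L^*L)^{-1}$, orthogonal decomposition gives
$$Q(w)=\|Rw\|^2+\min\{\|W'\|^2: L^*W'=0,\ \langle W',u_j\rangle\ge-\langle w,R^*u_j\rangle\text{ for all }j\}.$$
Some unit vector is orthogonal to $e_1$ and to all $R^*u_j$. Since $M$ is invariant under orthogonal maps fixing $e_1$, we may assume that this vector is $e_2$. The second term of $Q$ is then constant on the line
$$w(s)=e_1+se_2+\eta d^{-1/2}(e_3+\dots+e_d).$$
Hence $q(s)=Q(w(s))=k_2s^2+2k_1s+k_0$ is positive on $\mathbb R$, with $k_2>0$. Moreover
$$1+|s|\le h(w(s))\le(1+3\eta)(1+|s|).$$

Every bounded open interval of this line which avoids $s=0$ lies in one of the sets $\Omega$. With $\rho'=\rho/(1+3\eta)$, inequality (3.5) yields
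$$\rho'(1+|s|)\left(k_2ss'+k_1(s+s')+k_0\right)\le(1+|s'|)\,q(s)\qquad\text{whenever } ss'>0.$$
This family of inequalities is preserved by the substitutions
$$(s,s',k_1)\mapsto(-s,-s',-k_1),\qquad(s,s',k_2,k_0)\mapsto(1/s,1/s',k_0,k_2),$$
and by scaling $q$. So we may assume that $k_2\le k_0=1$ and $-1<k_1\le0$. Take $s=\sqrt2-1$ and let $s'\to0^+$. Then
$$\rho'(1+s)(1+k_1s)\le1+2k_1s+s^2\le(1+s^2)(1+k_1s).$$
Thus $\rho'\le(1+s^2)/(1+s)=2\sqrt2-2$. Letting $\eta\to0$ completes the proof of Theorem 2.

## 4. Augmented SVM formulation

We now show that virtual samples can add a polyhedral term to the objective of an SVM. Let $q_0$ be a positive semidefinite quadratic form on $E$. Let $\mathcal K\subset E\times\mathbb R\times\mathbb R^l$ be a cone given by $n$ homogeneous linear inequalities, such that
$$P(w)=\min\{s:(w,s,u)\in\mathcal K\text{ for some }u\}$$
is finite and nonnegative on $E$. We then say that $P$ is *described by $n$ inequalities*. Put $F=q_0+P^2$.

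Inside the linear span $\mathcal L$ of $\mathcal K$, write the cone as $\{G_j\ge0\}$, omitting the functionals which vanish on $\mathcal L$.

**Optimization formulation: augmented SVM.** For $0<\nu\le1$ let $H=\mathcal L\times\mathbb R$, with
$$\|(w,s,u,y)\|^2=q_0(w)+s^2+\nu\left(|w|^2+|u|^2+y^2\right).$$
Let $\phi(x)\in H$ represent the functional $\langle w,x\rangle+y$. Let $V_+$ consist of the vectors representing the functionals $G_j/\nu$, and let $V_-=\{0\}$. Solve (3.1).

This is an affine scheme of size at most $n+1$. In an orthonormal basis of $H$ it is an ordinary linear SVM problem.

**Algorithm 1** Augmented SVM

1. Compute $\mu_\pm$ and $S_\pm$. Choose $q_0$, $\mathcal K$ and $\nu$ as in Proposition 2 and Theorem 3.
2. Run a hard margin SVM on $\phi(X_+)\cup V_+$ and $\phi(X_-)\cup V_-$.
3. Return the first component $w$ of the solution, with the threshold
$$\bar b=\frac{h_-(w)\min_{X_+}\langle w,x\rangle+h_+(w)\max_{X_-}\langle w,x\rangle}{h(w)}.$$

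The last step is the shift of [3].

**Proposition 2.** *For all $M$ and $\gamma>0$ there is $\nu>0$ with the following property. On every dataset with moments $M$ the augmented SVM is feasible, its output $w$ lies in $\mathcal C_X$, and*
$$F(w)\le F(w')+\gamma|w'|^2\qquad\text{for all } w'\in\mathcal C_X. \tag{4.1}$$

*Proof.* At a feasible point, the negative virtual sample forces $b\le-1$. The positive ones then force $G_j\ge2\nu$. So $s\ge P(w)$ and $F(w)\le\|W\|^2$. The real samples force $w\in\mathcal C_X$.

Choose $\xi_0\in\mathcal K$ with all $G_j(\xi_0)\ge2$. Since $\mathcal K$ projects onto $E$, we can add an element of $\mathcal K$ so that the first component of $\xi_0$ becomes zero.

Let $w'\in\mathcal C_X$. In the rest of the proof, $O(\cdot)$ hides constants depending only on $M$ and $\mathcal K$. There is $y'$ such that $\pm(\langle w',x\rangle+y'-1)\ge1$ on $X_\pm$. Averaging over each class gives $|w'|\ge2/|\mu_+-\mu_-|$ and $|y'|=O(|w'|)$.

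By Hoffman's theorem [12], a consistent system $Au\ge z$ has a solution of norm at most $C_A|z|$, where $C_A$ depends only on $A$. Hence there is $\xi'=(w',P(w'),u')\in\mathcal K$ with $|\xi'|=O(|w'|)$. The point $W'=(\xi'+\nu\xi_0,y')$ with $b=-1$ is feasible, and
$$\|W'\|^2\le F(w')+O(\nu|w'|^2).$$
It remains to take $\nu$ small enough. ∎

**Remark 2.** The assumption $d\ge3$ in Theorem 1 is necessary. For $d=2$, the norm $h$ of Example 1 is within the factor $1+\eta$ of $|w_1|+|w_2|$, which is described by four inequalities. So $\operatorname{loss}(5,M)\le\eta$, while $\Delta=(1-\eta)^2$.

## 5. Scalability

We use the following theorem of Ben-Tal and Nemirovski [4]. For $0<\zeta\le1$ there is a cone in $\mathbb R^d\times\mathbb R\times\mathbb R^l$, given by $n$ homogeneous linear inequalities with $n+l\le Cd\log(2/\zeta)$, whose projection to the first two factors contains $\{|x|\le s\}$ and is contained in $\{|x|\le(1+\zeta)s\}$.

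The sublinear function $P_\zeta$ described by this cone satisfies $|x|/(1+\zeta)\le P_\zeta(x)\le|x|$. A subgradient $z$ of $P_\zeta$ at $x\ne0$ has $|z|\le1$ and $\langle z,x\rangle=P_\zeta(x)$. Hence $\big|z-x/|x|\big|^2\le2\zeta$, and so
$$P_\zeta-|\cdot|\ \text{ is }\sqrt{2\zeta}\text{-Lipschitz}. \tag{5.1}$$

To obtain the factor $\Delta^2$ we need two lemmas. Both assume $\Delta>0$ and use the coordinates (3.3). The first separates $h^2$ into a quadratic form and a small multiple of another squared sum of two Euclidean norms.

**Lemma 2.** *For $0<\eta\le1/4$ there are a quadratic form $q_0$, Euclidean norms $g_1,g_2\le2|\cdot|$ and a number $0<\theta\le\Delta/\eta^2$ such that the 2-homogeneous function*
$$e=h^2-q_0-\theta(g_1+g_2)^2$$
*satisfies $|\nabla e(w)|\le C\Delta\eta^2|w|$. There is an absolute constant $c_0>0$ such that $q_0\ge\frac12|\cdot|^2$ whenever $\Delta\le c_0\eta^2$.*

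*Proof.* Put $n_+=h_+/t_1$ and $n_-=h_-/(1-t_0)$. The numbers $t_0/t_1$ and $(1-t_1)/(1-t_0)$ are at most one, and their product is $1-\chi$. Hence (3.3) gives
$$(1-2\chi)|w|^2\le n_\pm(w)^2\le|w|^2.$$
Up to quadratic forms, $h^2$ equals $2\omega n_+n_-$, and $\theta(g_1+g_2)^2$ equals $2\theta g_1g_2$. So if $\chi\ge\eta$, we can take $g_{1,2}=n_\pm$, $\theta=\omega$ and $e=0$.

Let $\chi<\eta$. Write $n_\pm^2=R\pm\chi T$, where the quadratic forms $R,T$ satisfy $\frac12|w|^2\le R\le|w|^2$ and $|T|\le|w|^2$. Put $g_{1,2}^2=R\pm\eta T$ and $\theta=\Delta/\eta^2$. For $0<\tau\le1/4$ we have
$$\sqrt{R^2-\tau^2T^2}=R-\frac{\tau^2T^2}{2R}+\tau^4E_\tau,\qquad E_\tau=\frac{T^4}{R^3}\,\Gamma\!\left(\frac{\tau^2T^2}{R^2}\right),$$
where $\Gamma(x)=(\sqrt{1-x}-1+x/2)/x^2$ extends smoothly to $[0,1/4]$. Since $|\nabla R|,|\nabla T|\le2|w|$, we get $|\nabla E_\tau|\le C|w|$.

Because $\omega\chi^2=\theta\eta^2=\Delta$, the terms $T^2/R$ cancel in $2\omega n_+n_--2\theta g_1g_2$. What remains is a quadratic form, which we include in $q_0$, and
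$$e=2\Delta\left(\chi^2E_\chi-\eta^2E_\eta\right).$$
This gives the gradient bound. In both cases $q_0\ge(1-16\theta-C\Delta\eta^2)|\cdot|^2$, which proves the last claim. ∎

The second lemma shows that an error in the gradient is squared in the margin.

**Lemma 3.** *Let $F=q_0+P^2$ be as in Section 4, with $q_0\ge\frac12|\cdot|^2$, and let $0<\lambda\le1$. Assume that $F-h^2$ is $\lambda r$-Lipschitz on the ball $|w|\le r$ for every $r>0$. If $w\in\mathcal C_X$ satisfies (4.1) with $\gamma=\lambda^2$, then its margin is at least $(1-14\lambda^2)r_X^*$.*

*Proof.* Let $w^*$ minimize $h$ on $\mathcal C_X$. Then
$$\tfrac12|w|^2\le F(w^*)+\lambda^2|w^*|^2\le4|w^*|^2,$$
so both points lie in the ball of radius $r=3|w^*|\le3h(w^*)$. Applying (4.1) to their midpoint gives
$$F(w)\le\tfrac12F(w)+\tfrac12F(w^*)-\tfrac18|w-w^*|^2+\lambda^2r^2.$$
Consequently
$$h(w)^2-h(w^*)^2\le\lambda r|w-w^*|-\tfrac14|w-w^*|^2+2\lambda^2r^2\le3\lambda^2r^2\le27\lambda^2h(w^*)^2.$$
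Thus $h(w^*)/h(w)\ge1-14\lambda^2$. ∎

**Theorem 3.** *For all $d\ge1$, all moments $M$ and all $m\ge0$,*
$$\operatorname{loss}_{\rm aff}(m,M)\le C\,\Delta^2\,2^{-cm/d}.$$

*Proof.* We may assume that $\Delta>0$. We first show that for $0<\eta\le1/4$ the loss $C\Delta^2\eta^4$ is attained with at most $C_1d\log_2(1/\eta)$ virtual samples, where $C_1$ is absolute. Put $\zeta=\eta^8$. In both cases below, $P$ is described by $O(d\log(1/\eta))$ inequalities.

Suppose that $\Delta>c_0\eta^2$. Apply Proposition 2 with $q_0=0$, $\gamma=\zeta$ and
$$P(w)=P_\zeta(S_+^{1/2}w)+P_\zeta(S_-^{1/2}w).$$
The output satisfies $h(w)^2\le(1+\zeta)^3\min_{\mathcal C_X}h^2$. So the loss is at most $2\eta^8\le C\Delta^2\eta^4$.

Suppose that $\Delta\le c_0\eta^2$. Take $q_0$, $\theta$ and $g_i(w)=|A_iw|$ from Lemma 2, and put
$$P(w)=\sqrt\theta\,\big(P_\zeta(A_1w)+P_\zeta(A_2w)\big).$$
By (5.1), the difference of squares $P^2-\theta(g_1+g_2)^2$ has Lipschitz constant at most $C\theta\eta^4r\le C\Delta\eta^2r$ on the ball of radius $r$. So Proposition 2 and Lemma 3 apply with $\lambda=C\Delta\eta^2$, which is at most one if $c_0$ is small enough. The loss is again at most $C\Delta^2\eta^4$.

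For $m\ge2C_1d$ the theorem follows by taking $\eta=2^{-m/(C_1d)}$.

For smaller $m$ it suffices to prove that $\operatorname{loss}_{\rm aff}(0,M)\le C\Delta^2$. If $\Delta>c_0/16$, this follows from Theorem 2. Otherwise take $q_0(w)=w^TAw$ from Lemma 2 with $\eta=1/4$. The scheme $\phi(x)=A^{-1/2}x$ without virtual samples minimizes $q_0$ on $\mathcal C_X$ exactly. Lemma 3 applies with $P=0$ and $\lambda=C\Delta$, which is again at most one for small $c_0$. ∎

Theorems 1 and 3 together determine the cost of a prescribed accuracy.

**Corollary 1.** *Let $d\ge3$ and $0<\varepsilon\le c\Delta^2$. The smallest size of a scheme which guarantees $1-\varepsilon$ at $M$ is*
$$\Theta\!\left(d\log\frac{\Delta^2}{\varepsilon}\right),$$
*with absolute constants. This holds both for affine and for locally Lipschitz feature maps.*

**Remark 3.** The size does not depend on the number of real samples. The result assumes that (3.1) is solved exactly. A small $\nu$ makes that problem badly conditioned, and we make no claim about running time in practice.

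## 6. Conclusions

We have determined how well one hard margin SVM run, prepared from the class means and covariances, can reproduce the M⁴ margin. In the worst case over these moments, 2eSVM is exactly optimal among affine schemes with at most $d-2$ virtual samples. For $d\ge3$ and every pair of non-proportional covariances, the optimal loss starts at the order $\Delta^2$ and decays exponentially in $m/d$. Locally Lipschitz kernels can change only the constants in this law.

Several questions remain open.

1. By Theorems 2 and 3, the first $m$ at which affine schemes improve the worst-case constant $2\sqrt2-2$ lies between $d-1$ and $Cd$. We do not know its exact value.
2. We have not determined the best constant in the exponent.
3. The lower bound differentiates the feature map, so it does not cover rough kernels such as the Laplace kernel.
4. The hard datasets have margin tending to zero. Schemes which are given the margin in advance may need fewer virtual samples.

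## References

[1] C. Cortes, V. Vapnik, Support-vector networks, Machine Learning 20 (1995) 273–297.

[2] K. Huang, H. Yang, I. King, M. R. Lyu, Maxi-Min Margin Machine: learning large margin classifiers locally and globally, IEEE Transactions on Neural Networks 19 (2008) 260–272.

[3] W. M. Czarnecki, J. Tabor, Two ellipsoid Support Vector Machines, Expert Systems with Applications 41 (2014) 8211–8224.

[4] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Mathematics of Operations Research 26 (2001) 193–205.

[5] M. X. Goemans, Smallest compact formulation for the permutahedron, Mathematical Programming 153 (2015) 5–11.

[6] A. Bemporad, M. Morari, V. Dua, E. N. Pistikopoulos, The explicit linear quadratic regulator for constrained systems, Automatica 38 (2002) 3–20.

[7] J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, arXiv:1902.06401 (2019).

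[8] P. Niyogi, F. Girosi, T. Poggio, Incorporating prior information in machine learning by creating virtual examples, Proceedings of the IEEE 86 (1998) 2196–2209.

[9] S. Rajput, Z. Feng, Z. Charles, P.-L. Loh, D. Papailiopoulos, Does data augmentation lead to positive margin?, Proceedings of ICML (2019), arXiv:1905.03177.

[10] S. Akaho, Maximing the margin in the input space, arXiv:cs/0211006 (2002).

[11] Y. Benyamini, J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, American Mathematical Society, 2000.

[12] A. J. Hoffman, On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards 49 (1952) 263–265.
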